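# Prescribed Wrong Weak Limits of the Perturbed Double Inertial Halpern Method for Lipschitz Quasi-Nonexpansive Mappings in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wangkeeree et al. state that their perturbed double inertial Halpern method converges strongly to the projection $P_F\bar u$ of the anchor for every quasi-nonexpansive mapping $T$ with fixed point set $F$. Their proof uses demiclosedness of $I-T$, which is not among their hypotheses. We show that no admissible choice of parameters or perturbations makes up for it. Let $F$ be a nonempty closed convex set of infinite codimension in a real Hilbert space, and let $b,\varepsilon\in(0,1)$. We construct one quasi-nonexpansive $T$ with fixed point set $F$ such that $I-T$ is $\varepsilon$-Lipschitz and every admissible run, with any anchor and starting points, converges weakly to $b\bar u+(1-b)P_F\bar u$. Its distance from the anchor tends to $\sqrt{1-b}\,d(\bar u,F)$. For continuous quasi-nonexpansive mappings with a unique fixed point $p$ on an infinite-dimensional space, we show that the possible weak limits are exactly $p$ and the points of the open ball with diameter $[p,\bar u]$.

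**MSC:** 47H09, 47H10, 47J25, 47J26

**Keywords:** Halpern iteration; inertial iteration; perturbations; quasi-nonexpansive mappings; demiclosedness

## 1. INTRODUCTION

Let $\mathbb H$ be a real Hilbert space, and let $T:\mathbb H\to\mathbb H$ have a nonempty fixed point set $F(T)$. We write $T_\mu=(1-\mu)I+\mu T$ and say that

i. $T$ is quasi-nonexpansive if $\|Tx-p\|\le\|x-p\|$ for all $x\in\mathbb H$ and $p\in F(T)$;

ii. $T$ is firmly quasi-nonexpansive if $\|Tx-p\|^2\le\|x-p\|^2-\|x-Tx\|^2$ for all such $x$ and $p$;

iii. $I-T$ is demiclosed if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in F(T)$.

Property (iii) holds for nonexpansive mappings [2], and for continuous mappings in finite dimensions.

In 1967, Halpern [6] introduced the iteration $u_{n+1}=\alpha_n\bar u+(1-\alpha_n)Tu_n$. For nonexpansive $T$ and suitable weights it converges strongly to $P_{F(T)}\bar u$ [6, 11, 12]. In 2010, Maingé [9] proved strong convergence of a relaxed viscosity version for quasi-nonexpansive mappings satisfying (iii). In 2023, Gebregiorgis and Kumam [4] combined anchoring with two inertial terms for nonexpansive mappings. Cortild and Peypouquet [3] studied two inertial terms with perturbations and no anchor, and their weak convergence theorem assumes a form of (iii).

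In 2025, Wangkeeree et al. [10, Algorithm 3.1] proposed the method

$$\begin{cases}v_n=u_n+\theta_n(u_n-u_{n-1})+\epsilon_n,\\ w_n=u_n+\phi_n(u_n-u_{n-1})+\rho_n,\\ z_n=(1-\lambda_n)v_n+\lambda_nTw_n+\sigma_n,\\ u_{n+1}=\alpha_n\bar u+(1-\alpha_n)Tz_n+\eta_n.\end{cases}\tag{1.1}$$

We call a run of (1.1) *admissible* if it meets their conditions:

- $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- $0<\inf\lambda_n\le\sup\lambda_n<1$;
- $\theta_n,\phi_n\in[0,\alpha]$ for some $\alpha<1$, and $\max\{\theta_n,\phi_n\}\|u_n-u_{n-1}\|=o(\alpha_n)$;
- $\epsilon_n,\rho_n,\sigma_n,\eta_n$ have norm $o(\alpha_n)$.

Theorem 3.3 of [10] asserts that every admissible run converges strongly to $P_{F(T)}\bar u$ whenever $T$ is quasi-nonexpansive. Its proof invokes (iii), but its statement does not assume it.

One might hope that continuity is enough. Bauschke, Chen and Wang [1] gave a quasi-nonexpansive mapping on $\ell^2$ that violates (iii), and they proved that a shrinking projection method nevertheless converges for every continuous quasi-nonexpansive mapping. Even if some runs of (1.1) fail, one might hope to adapt its many parameters to $T$.

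**Question 1.1.** *Given a Lipschitz quasi-nonexpansive $T$, must at least one admissible run, with some anchor outside $F(T)$, converge to a fixed point? If not, which limits can occur?*

We answer the first question negatively whenever the prescribed fixed point set $F$ has infinite codimension. For any diagonal operator $B$ as in (A2) below, one mapping makes all admissible runs converge weakly to
$$P_F\bar u+B(\bar u-P_F\bar u)$$
(Theorem 3.6). The mapping is fixed first, so the parameters and perturbations may be chosen with full knowledge of it. Its Lipschitz constant can be arbitrarily close to $1$. For $B=bI$ with $b$ near $1$, the failure persists until the perturbations are almost large enough to move the anchor onto $F$ (Theorem 3.8). For a unique fixed point, we determine all possible weak limits (Corollary 3.10).

The idea of slowly rotating mass into new coordinates goes back to Genel and Lindenstrauss [5] and Hundal [7]. Their mappings are nonexpansive, so the weak limits are fixed points and an anchor restores strong convergence. Our quadratic transfer terms resemble those of dyadic fluid models [8]. We know of no published example in which anchored iterations have a prescribed wrong limit for all anchors and parameters.

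Section 2 collects elementary facts, and Section 3 contains the construction and proofs. Section 4 gives an example, Section 5 treats image restoration, and Section 6 concludes.

## 2. PRELIMINARIES

Let $C$ be nonempty, closed and convex, with projection $P_C$ and distance function $d_C=d(\cdot,C)$. Recall from [2] that $I-P_C$ is nonexpansive and that $P_C$ is constant on each segment $[x,P_Cx]$. Since $\langle x-P_Cx,P_Cy-P_Cx\rangle\le0$, we have

$$\langle x-P_Cx,\,y-x\rangle\le d_C(x)\big(d_C(y)-d_C(x)\big)\quad\text{for all }x,y\in\mathbb H.\tag{2.1}$$

We use Xu's lemma in the following form. It follows from the usual form applied to $(c_n-d)^+$, for $d>\limsup d_n$.

**Lemma 2.1.** [12] *Let $\alpha_n\in(0,1)$ with $\sum\alpha_n=\infty$. If real sequences satisfy $c_{n+1}\le(1-\alpha_n)c_n+\alpha_nd_n$ for large $n$, then $\limsup c_n\le\limsup d_n$.*

Define a cutoff by $\omega(t)=0$ for $t\le1$, $\omega(t)=\sin^2(\pi(t-1)/2)$ for $1\le t\le2$, and $\omega(t)=1$ for $t\ge2$. Then

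$$0\le\omega'\le\pi/2,\qquad \omega'\text{ is 5-Lipschitz},\qquad (\omega')^2\le10(1-\omega).\tag{2.2}$$

For $j\ge1$, define a smoothed positive part by
$$f_j(t)=\tfrac12\Big(t+\sqrt{t^2+2^{-10j}}\Big).$$

**Lemma 2.2.** *For every $j\ge1$ and $t\in\mathbb R$ the following hold.*

*(a) $f_j$ is positive, convex and 1-Lipschitz. Also $f_j(t)\le|t|+2^{-5j-1}$, and $f_j(ct)\ge cf_j(t)$ for $c\in[0,1]$.*

*(b) $f_jf_j'$ is 2-Lipschitz. Both $f_jf_j'(t)$ and $f_jf_j'(t)-t$ are at least $2^{-20j}/(16(|t|+1)^3)$.*

*(c) $t\,f_jf_j'(t)\le t^2+2^{-10j}/4$.*

*Proof.* Part (a) is immediate. Put $S=\sqrt{t^2+2^{-10j}}\le|t|+1$. Then
$$f_jf_j'(t)=\frac{(S+t)^2}{4S},\qquad f_jf_j'(t)-t=\frac{(S-t)^2}{4S},\qquad \frac{2^{-10j}}{2S}\le S-|t|\le2^{-5j}.$$
These give (c) and the lower bounds in (b). Finally, $0\le(f_jf_j')'=(f_j')^2+2^{-10j}f_j/(2S^3)\le3/2$. ∎

## 3. MAIN RESULTS

**Conditions**

- **(A1)** $F\subset\mathbb H$ is nonempty, closed and convex, and has *infinite codimension*: there is an orthonormal sequence $\{e_j\}_{j\ge1}$ orthogonal to $F-F$. Put $\mathbb H_0=\{e_j:j\ge1\}^\perp$.
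- **(A2)** $B$ is the bounded linear operator with $B=b_0I$ on $\mathbb H_0$ and $Be_j=b_je_j$, where $b_j\in(0,1)$ for all $j\ge0$ and $\inf_jb_j>0$.

After a translation we assume $0\in F$, so that $F\subset\mathbb H_0$. Write $x=x_0+\sum_{j\ge1}x_je_j$ with $x_0\in\mathbb H_0$, and let $\Pi_mx=x_0+\sum_{j=1}^mx_je_j$. Put
$$\xi_0(x)=x_0-P_Fx_0,\qquad \xi_j(x)=x_je_j\ \ (j\ge1),\qquad d_j(x)=\|\xi_j(x)\|.$$
Then $x-P_Fx=\sum_{j\ge0}\xi_j(x)$ is an orthogonal sum. Each $\xi_j$ equals $I-P_C$, with $C=\{x:x_0\in F\}$ or $C=e_j^\perp$, so (2.1) applies to it.

**Construction 3.1**

**Initialization:** Put $a_j=1/b_j-1$, $a=\sup_ja_j<\infty$, and
$$\varphi(x)=\Big(\sum_{j\ge0}a_jd_j(x)^2\Big)^{1/2}.$$
For $s>0$, put $\omega_j(s)=\omega(2^js)$ and $A_j(s)=a_j(1-\omega_{j+1}(s))$ for $j\ge0$. For $j\ge1$, put
$$k_j(s)=s^{-8}\omega'(2^js),\qquad \gamma_j(s)=2^{-j}\omega_{j-1}(s).$$

**Step 1:** Define
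$$\Phi(x,s)=\Big(\sum_{j\ge0}A_j(s)d_j(x)^2\Big)^{1/2},\qquad R(x,s)=\Big(\sum_{j\ge1}\omega_j(s)f_j(x_j)^2\Big)^{1/2}.$$
For $x\notin F$, let $s(x)\in(0,1)$ be the unique solution of
$$\Phi(x,s)=R(x,s)+s,\tag{3.1}$$
and put $r(x)=R(x,s(x))$. For $x\in F$, put $s(x)=r(x)=0$.

**Step 2:** For $x\notin F$, evaluate all weights and $\Phi=\Phi(x,s)$ at $s=s(x)$, and define
$$\beta=\sum_{j\ge1}\gamma_j\,f_jf_j'(x_j),\qquad \Lambda=\Phi^2+\sum_{j\ge1}k_jx_j^2,\qquad \tau=\|x\|+\frac1{s},$$
$$X(x)=\Lambda\sum_{j\ge1}\gamma_je_j-\beta\Big(\sum_{j\ge0}A_j\xi_j(x)+\sum_{j\ge1}k_jx_je_j\Big).$$
With a constant $\delta\in(0,1]$ to be chosen below, set
$$Tx=x+\delta e^{-\tau}X(x)\ \ (x\notin F),\qquad Tx=x\ \ (x\in F).$$

**Remark 3.1.** Both $\Phi$ and $R$ are continuous in $s$, with $\Phi$ nonincreasing and $R$ nondecreasing. For $x\notin F$, the difference $\Phi-R-s$ tends to $\varphi(x)>0$ as $s\to0$ and is negative at $s=1$. So (3.1) has exactly one solution.

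Let $i\ge1$ be the index with $1<2^is\le2$. The weights have disjoint supports:

- $A_j\ne0$ only for $j<i$, where $\omega_j=0$;
- $k_j\neq0$ only for $j=i$;
- $\gamma_j\ne0$ only for $j>i$, where $\omega_j=1$.

Thus $T$ moves mass from the coordinates $j\le i$ to the coordinates $j>i$. It almost stops once the tail size $R$ nearly matches the head size $\Phi$. The large weight $k_i$ keeps the tail from being left behind as $i$ grows.

**Lemma 3.2.** *For all $y\in\mathbb H$ and $s'>0$,*
$$r(y)\ge\min\{R(y,s'),\ \Phi(y,s')-s'\}.\tag{3.2}$$
*The function $r$ is $\max\{1,\sqrt a\}$-Lipschitz, and $s(\cdot)$ is $(1+\sqrt a)$-Lipschitz. Moreover,*
$$r(x)\le\|x-\Pi_mx\|+s(x)\quad\text{if }s(x)\le2^{-m-1}.\tag{3.3}$$

*Proof.* If $s'\le s(y)$, then $R(y,s')\le r(y)$. If $s'\ge s(y)$, then $\Phi(y,s')-s'\le r(y)$. This proves (3.2).

The functions $R(\cdot,s)$ and $\Phi(\cdot,s)$ are Lipschitz with constants $1$ and $\sqrt a$. For $x\notin F$, take $s'=s(x)$ in (3.2) to get $r(y)\ge r(x)-\max\{1,\sqrt a\}\|x-y\|$. This is trivial for $x\in F$.

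If $s(x)>s(y)$, then $(\Phi-R)(y,s(x))\le s(y)$, whereas $(\Phi-R)(x,s(x))=s(x)$. This gives the Lipschitz bound for $s(\cdot)$.

Finally, $\omega_j(s)\neq0$ requires $2^{-j}<s$, so (3.3) follows from Lemma 2.2(a). ∎

**Theorem 3.3.** *Assume (A1) and (A2), and let $\varepsilon\in(0,1)$. For sufficiently small $\delta$, the mapping $T$ is firmly quasi-nonexpansive, $F(T)=F$, and $I-T$ is $\varepsilon$-Lipschitz.*

*Proof.* Regard $X$ first as a function of $(x,s)$ on the set $\|x\|\le M$, $1/M\le s\le1$. By (2.2), the weights $A_j$ and $k_j$ are bounded and Lipschitz there, uniformly in $j$, with constants polynomial in $M$. Also $\sum\gamma_j\le1$ and $\sum|\gamma_j'|\le1$. Lemmas 2.2 and 3.2 therefore give constants $C,\ell\ge1$ such that, at every $x\notin F$,
$$\Phi,\ \beta,\ \|X(x)\|\text{ and the local Lipschitz constant of }X\text{ are at most }C\tau^\ell.\tag{3.4}$$

Put $\hat\beta=\beta-\sum\gamma_jx_j$. By Lemma 2.2(b), both $\beta$ and $\hat\beta$ are sums of positive terms. The index $j$ with $4\le2^js<8$ has $\gamma_j=2^{-j}>s/8$. Keeping only this term gives
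$$\min\{\beta,\hat\beta\}\ge\frac{(s/8)^{21}}{16\tau^3}.\tag{3.5}$$

Since $1/s\le\tau$ and $e^{-\tau}$ decays faster than every power, we can choose $\delta$ so that, for all $x\notin F$ and $0\le t\le\delta e^{-\tau}$,
$$t\|X\|^2\le s^2\hat\beta,\qquad ta\beta\le1,\qquad (1+a)t\beta\Phi\le s/2.\tag{3.6}$$

By (3.4), $e^{-\tau}X$ has uniformly bounded local Lipschitz constants outside $F$. Its norm is at most a constant times $s(x)\le\sqrt a\,d(x,F)$. The first fact controls its increments along segments that miss $F$. The second controls them along segments that meet $F$. So its extension by zero is Lipschitz, and $I-T$ is $\varepsilon$-Lipschitz after decreasing $\delta$.

Let $z$ satisfy $z_j=0$ for all $j\ge i$. By (2.1) and the Cauchy–Schwarz inequality,
$$\sum A_j\langle\xi_j(x),x-z\rangle\ge\Phi^2-\Phi\,\varphi(z).$$
Hence $\langle X,x-z\rangle\le-\Lambda\hat\beta+\beta\Phi\,\varphi(z)$. Taking $z=0$ shows that $X(x)\ne0$, so $F(T)=F$. Since $\Lambda\ge\Phi^2\ge s^2$, (3.6) gives
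$$\|x+tX-z\|^2\le\|x-z\|^2-t^2\|X\|^2+2t\beta\Phi\,\varphi(z).\tag{3.7}$$
For $z\in F$ and $t=\delta e^{-\tau}$, this is firm quasi-nonexpansiveness. ∎

We fix this $T$ through Theorem 3.8. For $z\in\mathbb H$ put
$$V_z(x)=\tfrac12\|x-z\|^2-\varphi(z)\,r(x).$$
The next lemma shows that, for small $s(x)$, the growth of $r$ compensates for the last term of (3.7).

**Lemma 3.4.** *Let $M>0$, $\|x\|\le M$ and $\mu\in[0,1]$.*

*(a) We have $s(T_\mu x)\le s(x)$. For all $s_0,\mu_0\in(0,1)$ there is $c>0$, independent of $x$ and $\mu$, such that $s(T_\mu x)\le s(x)-c$ whenever $s(x)\ge s_0$ and $\mu\ge\mu_0$.*

*(b) For every $m$ there is $s^*\in(0,2^{-m-1}]$, independent of $x$ and $\mu$, such that $V_z(T_\mu x)\le V_z(x)$ whenever $s(x)\le s^*$ and $z=\Pi_mz$.*

*Proof.* We may assume $x\notin F$. Write
$$s=s(x),\quad r=r(x),\quad t=\mu\delta e^{-\tau},\quad x'=x+tX=T_\mu x,\quad h=t\beta\Phi.$$
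For $j<i$, (3.6) gives
$$\xi_j(x')=(1-t\beta A_j)\,\xi_j(x),\qquad\text{hence}\qquad \Phi-ah\le\Phi(x',s)\le\Phi.\tag{3.8}$$

Convexity of $f_j^2$, Remark 3.1 and Lemma 2.2(c) give
$$\begin{aligned}R(x',s)^2&\ge r^2+2t\beta\big[\Lambda-k_i\omega_i\,x_i\,f_if_i'(x_i)\big]\\&\ge r^2+2t\beta\big[\Phi^2+k_i(1-\omega_i)x_i^2-k_i2^{-10i}/4\big].\end{aligned}$$
Since $2^{-i}<s$, we have $k_i2^{-10i}/4\le s^2/2\le\Phi s/2$. Also $\Phi^2=\Phi r+\Phi s$. Therefore
$$R(x',s)^2\ge r^2+2hr+h\Big[s+\frac{2k_i(1-\omega_i)x_i^2}{\Phi}\Big].\tag{3.9}$$

(a) Put $D(\cdot)=\Phi(x',\cdot)-R(x',\cdot)-(\cdot)$, a strictly decreasing function. By (3.8) and (3.9), $D(s)\le0$, so $s(x')\le s$.

If $s\ge s_0$ and $\mu\ge\mu_0$, then (3.5) bounds $hs$ below by a positive constant. Since $r\le\sqrt aM$, (3.9) gives $D(s)\le-c_0$ for a constant $c_0>0$. For $\|x'\|\le M$, the functions $\Phi(x',\cdot)^2$ and $R(x',\cdot)^2$ are uniformly Lipschitz on $[s_0/2,1]$. The functions $D$ are thus equicontinuous there. Hence $D(s-c)<0$ for a constant $c\in(0,s_0/2]$, and $s(x')\le s-c$.

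(b) We claim that, for sufficiently small $s$,$$r(x')\ge r+h.\tag{3.10}$$
Put $s'=s-(1+a)h$, which lies in $[s/2,s]$ by (3.6). By (3.8),
$$\Phi(x',s')-s'\ge\Phi-ah-s'=r+h.$$
In view of (3.2), it remains to prove $R(x',s')\ge r+h$.

The $O$-terms below refer to $s\to0$, uniformly for $\|x\|\le M$ and $\mu\in[0,1]$. By (3.4), both $h$ and $t\|X\|$ are $O(s^{10})$. Only the indices $j=i,i+1$ can have $\omega_j(s)\ne\omega_j(s')$. For these, (2.2) gives
$$\omega_j(s)-\omega_j(s')\le2^j(s-s')\,\omega'(2^js)+40(s-s')^2/s^2.$$
Put $\psi=\omega'(2^is)$, and note that $\omega'(2^{i+1}s)=0$. We also have $f_i(x_i')^2\le2x_i^2+O(s^{10})$ and $f_j(x_j')=O(1)$. It follows that
$$R(x',s)^2-R(x',s')^2\le h\big[4(1+a)\psi x_i^2/s+O(s^2)\big].$$
Combine this with (3.9), using $k_i=s^{-8}\psi$, $1-\omega_i\ge\psi^2/10$ and $\Phi\le\sqrt aM$:
$$R(x',s')^2-(r+h)^2\ge h\Big[s+\psi x_i^2\Big(\frac{\psi^2}{5\sqrt aMs^8}-\frac{4(1+a)}s\Big)-O(s^2)\Big].$$
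If $\psi\le s^3$, the middle term is at least $-O(s^2)$. If $\psi>s^3$, it is nonnegative for small $s$. This proves (3.10).

When $s\le2^{-m-1}$ we have $i>m$, so (3.7) applies to $z$. Together, (3.7) and (3.10) prove (b). ∎

We now study the scheme
$$u_{n+1}=\alpha_n\bar u+(1-\alpha_n)y_n+g_n,\qquad y_n=T_{\mu_n}T_{\lambda_n}u_n,\tag{3.11}$$
under the following condition.

- **(A3)** $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\lambda_n,\mu_n\in[0,1]$ and $\inf(\lambda_n+\mu_n)>0$.

Since $T$ is Lipschitz, every admissible run of (1.1) satisfies (3.11) with $\mu_n=1$ and $\|g_n\|=o(\alpha_n)$. The scheme also includes Halpern's iteration, and the method of [4] when $\inf\lambda_n>0$.

**Lemma 3.5.** *Under (A1)–(A3), if $\|g_n\|=O(\alpha_n)$, then $\{u_n\}$ is bounded, $s(y_n)\le s(u_n)\to0$, and $u_n-Tu_n\to0$.*

*Proof.* Boundedness follows from $\|u_{n+1}\|\le(1-\alpha_n)\|u_n\|+O(\alpha_n)$. By Lemmas 3.2 and 3.4(a), $s(y_n)\le s(u_n)$ and $s(u_{n+1})\le s(y_n)+o(1)$.

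Fix $s_0\in(0,1)$. Apply Lemma 3.4(a) to the step with parameter $\max\{\lambda_n,\mu_n\}$. It gives $c\in(0,s_0]$ such that $s(y_n)\le s(u_n)-c$ whenever $s(u_n)\ge2s_0$. Thus, for large $n$,
$$s(u_{n+1})\le\max\{s(u_n)-c/2,\ 3s_0\}.$$
So $\limsup s(u_n)\le3s_0$, and $s(u_n)\to0$. Finally, $\|x-Tx\|=O(s(x))$ by (3.4). ∎

**Theorem 3.6.** *Assume (A1) and (A2), and let $T$ be the mapping of Theorem 3.3. Let $\{u_n\}$ be any admissible run of (1.1), or any sequence satisfying (3.11), (A3) and $\|g_n\|=o(\alpha_n)$. The anchor and starting points are arbitrary. Put*
$$q=P_F\bar u+B(\bar u-P_F\bar u).$$
*Then*
$$u_n\rightharpoonup q,\qquad\|u_n-q\|^2\to\langle\bar u-q,\,q-P_F\bar u\rangle,\qquad u_n-Tu_n\to0.$$
*If $\bar u\notin F$, then $q\notin F$ and $\{u_n\}$ has no strongly convergent subsequence.*

*Proof.* We have $\xi_j(q)=b_j\xi_j(\bar u)$ for all $j$. Hence
$$\bar u-q=\sum_ja_j\xi_j(q),\qquad \varphi(q)^2=\langle\bar u-q,q-P_F\bar u\rangle,$$
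and $\varphi(q)>0$ if $\bar u\notin F$. By Lemma 3.5, it suffices to prove $u_n\rightharpoonup q$ and $\|u_n-q\|\to\varphi(q)$.

Fix $m$, and put $u=\Pi_m\bar u$, $z=\Pi_mq$ and $\varphi_m=\varphi(z)$. Take $n$ so large that $\alpha_n<1/2$ and Lemma 3.4(b) applies to both steps defining $y_n$.

**Step 1: a correction term.** For $0\le j\le m$, let
$$l_j(x)=d_j(\bar u)+\langle\xi_j(\bar u),x-\bar u\rangle/d_j(\bar u),$$
with $l_j=0$ if $d_j(\bar u)=0$. This affine function is 1-Lipschitz and depends only on $x_j$. By (2.1), $l_j\le d_j$. So $N_j=d_j-l_j$ is nonnegative, convex and Lipschitz, and it vanishes at $\bar u$ and at $u$. Put $N=\sum_{j=0}^mN_j$.

By (3.8), each step $T_\mu$ decreases $d_j$ by exactly the distance through which it moves the $j$th component. It therefore does not increase $N_j$. Consequently,
$$N(u_{n+1})\le(1-\alpha_n)N(u_n)+o(\alpha_n),$$
and Lemma 2.1 gives $N(y_n)\le N(u_n)\to0$.

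**Step 2: the effect of the anchor on $r$.** Put $\tilde r=r-\sqrt aN$ and $y_n^+=(1-\alpha_n)y_n+\alpha_nu$. We claim that
$$\tilde r(y_n^+)\ge(1-\alpha_n)\tilde r(y_n)-\alpha_ns(y_n).\tag{3.12}$$
Convexity gives $E_j:=(1-\alpha_n)N_j(y_n)-N_j(y_n^+)\ge0$. With $E=\sum_{j\le m}E_j$, the claim reads
$$r(y_n^+)\ge(1-\alpha_n)r(y_n)-\sqrt aE-\alpha_ns(y_n).$$
This is trivial if $y_n\in F$. Otherwise let $s=s(y_n)$. Since $l_j(u)\ge0$,
$$d_j(y_n^+)\ge(1-\alpha_n)d_j(y_n)-E_j\qquad(j\le m).$$
The coordinates $j>m$ are just multiplied by $1-\alpha_n$, and $R(\cdot,s)$ involves only these coordinates. The triangle inequality and Lemma 2.2(a) give
$$\Phi(y_n^+,s)\ge(1-\alpha_n)\Phi(y_n,s)-\sqrt aE,\qquad R(y_n^+,s)\ge(1-\alpha_n)r(y_n).$$
Now (3.1) and (3.2) prove the claim.

**Step 3: a contraction estimate.** Define
$$W(x)=\tfrac12\|x-z\|^2-\varphi_m\tilde r(x)+\tfrac12\varphi_m^2=V_z(x)+\sqrt a\,\varphi_mN(x)+\tfrac12\varphi_m^2.$$
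Lemma 3.4(b) and Step 1 give $W(y_n)\le W(u_n)$.

We have $u-z=\sum_{j\le m}a_j\xi_j(z)$. Also $A_j(s)=a_j$ when $j\le m$ and $s\le2^{-m-1}$. Thus (2.1), the Cauchy–Schwarz inequality and (3.1) give
$$\langle u-z,y_n-z\rangle\le\varphi_m\big(r(y_n)+s(y_n)\big)-\varphi_m^2=\varphi_m\tilde r(y_n)-\varphi_m^2+o(1).$$
Using this and (3.12), we obtain
$$\begin{aligned}W(y_n^+)&\le W(y_n)+\alpha_n\big[\langle u-y_n,y_n-z\rangle+\varphi_m\tilde r(y_n)+o(1)\big]\\&\le(1-2\alpha_n)W(y_n)+o(\alpha_n).\end{aligned}$$

Next, $u_{n+1}-y_n^+=\alpha_n(\bar u-u)+g_n$, and adding a multiple of $\bar u-u$ does not change $N$. On a ball containing all the points involved, $V_z$ has a Lipschitz constant $L$ independent of $m$. Therefore
$$W(u_{n+1})\le(1-2\alpha_n)W(u_n)+\alpha_n\big(L\|\bar u-\Pi_m\bar u\|+o(1)\big).$$
By Lemma 2.1, $\limsup2W(u_n)\le L\|\bar u-\Pi_m\bar u\|$.

**Step 4: conclusion.** Since $\tilde r\le r$, (3.3) now yields
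$$\limsup_{n\to\infty}\Big[\|\Pi_m(u_n-q)\|^2+\big(\|u_n-\Pi_mu_n\|-\varphi_m\big)^2\Big]\le L\|\bar u-\Pi_m\bar u\|.$$
As $m\to\infty$, the right side tends to $0$ and $\varphi_m\to\varphi(q)$. Hence $\Pi_k(u_n-q)\to0$ for every fixed $k$, and boundedness gives $u_n\rightharpoonup q$. Finally,
$$\big|\,\|u_n-q\|-\|u_n-\Pi_mu_n\|\,\big|\le\|\Pi_m(u_n-q)\|+\|q-\Pi_mq\|,$$
so $\|u_n-q\|\to\varphi(q)$. ∎

Taking $B=bI$ gives the following statement.

**Corollary 3.7.** *Assume (A1), and let $b,\varepsilon\in(0,1)$. There is a firmly quasi-nonexpansive $T$ with $F(T)=F$ and $I-T$ $\varepsilon$-Lipschitz such that every admissible run satisfies*
$$u_n\rightharpoonup b\bar u+(1-b)P_F\bar u,\qquad\|u_n-\bar u\|\to\sqrt{1-b}\;d(\bar u,F),\qquad\|u_n-P_F\bar u\|\to\sqrt b\;d(\bar u,F).$$
*In particular, Theorem 3.3 of [10] is false as stated.*

We next allow errors larger than those permitted in [10].

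**Theorem 3.8.** *Assume (A1) and (A3). Let $T$ be the mapping of Theorem 3.3 for $B=bI$, where $1/2\le b<1$. If $\{u_n\}$ satisfies (3.11) with $\kappa=\limsup\|g_n\|/\alpha_n<\infty$, then*
$$\limsup_{n\to\infty}\|u_n-\bar u\|\le\kappa+4\sqrt a\;d(\bar u,F),\qquad a=(1-b)/b.$$

*Proof.* Put $u=\Pi_m\bar u$, $\kappa_m=\kappa+\|\bar u-u\|$ and $c=\sqrt a\,d(\bar u,F)\ge\varphi(u)$. Let $Y_n=\|y_n-u\|$. Here $r$ is 1-Lipschitz, and $V_u(y_n)\le Y_n^2/2$. Hence
$$\begin{aligned}V_u(u_{n+1})&\le V_u(y_n)+\alpha_n\big[-Y_n^2+\kappa_mY_n+c(Y_n+\kappa_m)+o(1)\big]\\&\le(1-\alpha_n)V_u(y_n)+\alpha_n\big[\tfrac12(\kappa_m+2c)^2+o(1)\big].\end{aligned}$$
Lemmas 3.4(b), 3.5 and 2.1 give $\limsup2V_u(u_n)\le(\kappa_m+2c)^2$. By (3.3), $r(u_n)\le\|u_n-u\|+o(1)$. So $Y=\limsup\|u_n-u\|$ satisfies $Y(Y-2c)\le(\kappa_m+2c)^2$, which implies $Y\le\kappa_m+4c$. Let $m\to\infty$. ∎

Thus no subsequence approaches $F$ unless $\kappa\ge(1-4\sqrt a)\,d(\bar u,F)$. This threshold is asymptotically sharp as $b\to1$. Indeed, $g_n=\alpha_n(P_F\bar u-\bar u)$ has $\kappa=d(\bar u,F)$. It replaces the anchor by $P_F\bar u$ and gives strong convergence for every quasi-nonexpansive mapping.

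The next result restricts the weak limits that any continuous quasi-nonexpansive mapping can produce.

**Theorem 3.9.** *Let $T$ be continuous and quasi-nonexpansive, with $F=F(T)$. If an admissible run converges weakly to $q$, then*
$$\limsup_{n\to\infty}\|u_n-q\|^2\le\inf_{p\in F}\langle\bar u-q,\,q-p\rangle.\tag{3.13}$$
*If the convergence is strong, in particular if the infimum is zero, then $q=P_F\bar u$.*

*Proof.* Let $p\in F$. The run is bounded, $\|w_n-u_n\|=o(\alpha_n)$, and $\|z_n-T_{\lambda_n}w_n\|=o(\alpha_n)$. Quasi-nonexpansiveness gives
$$\|Tz_n-p\|^2\le\|u_n-p\|^2-\lambda_n(1-\lambda_n)\|w_n-Tw_n\|^2+o(\alpha_n).$$
Apply $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ to the last line of (1.1). For some $c>0$ and all large $n$,
$$\|u_{n+1}-p\|^2\le(1-2\alpha_n)\|u_n-p\|^2+2\alpha_n\langle\bar u-p,q-p\rangle-c\|w_n-Tw_n\|^2+o(\alpha_n).$$
Lemma 2.1 gives $\limsup\|u_n-p\|^2\le\langle\bar u-p,q-p\rangle$. Subtracting $\|q-p\|^2$ proves (3.13).

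If $u_n\to q$, the same recursion gives $w_n-Tw_n\to0$, so $q\in F$ by continuity. By (3.13), $\langle\bar u-q,p-q\rangle\le0$ for all $p\in F$. Hence $q=P_F\bar u$. ∎

The runs in Theorem 3.6 attain equality in (3.13).

**Corollary 3.10.** *Let $\mathbb H$ be infinite-dimensional, let $p,\bar u,q\in\mathbb H$, and let $\varepsilon\in(0,1)$. The following are equivalent.*

*(a) For some continuous quasi-nonexpansive $T$ with $F(T)=\{p\}$, some admissible run with anchor $\bar u$ converges weakly to $q$.*

*(b) Either $q=p$ or $\langle\bar u-q,q-p\rangle>0$.*

*(c) For some firmly quasi-nonexpansive $T$ with $F(T)=\{p\}$ and $I-T$ $\varepsilon$-Lipschitz, every admissible run with anchor $\bar u$ converges weakly to $q$.*

*Proof.* Clearly (c) implies (a), and Theorem 3.9 shows that (a) implies (b). Assume (b), with $p=0$. If $q=0$, take $T=(1-\varepsilon)I$, for which $\|u_{n+1}\|\le(1-\varepsilon)\|u_n\|+o(1)$.

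Otherwise put $w=\bar u-q$, and let $A$ be the BFGS update of the identity:
$$Ax=x-\frac{\langle q,x\rangle}{\|q\|^2}\,q+\frac{\langle w,x\rangle}{\langle w,q\rangle}\,w.$$
Then $A$ is self-adjoint and positive definite, $Aq=w$, and $A=I$ on $\{q,w\}^\perp$. So $B=(I+A)^{-1}$ satisfies (A2) for a suitable orthonormal sequence, and $B\bar u=q$. Apply Theorems 3.3 and 3.6. ∎

**Remark 3.11.** The Lipschitz constant $1+\varepsilon$ of our mapping cannot be lowered to $1$. For nonexpansive $T$, the conclusions $u_n\rightharpoonup q$ and $u_n-Tu_n\to0$ would force $q\in F$.

For affine $F$, infinite codimension is also necessary. In that case quasi-nonexpansiveness forces $x-Tx\perp F-F$. The component of an admissible run along $F-F$ then converges strongly, by Lemma 2.1. If the codimension is finite, weak convergence is therefore strong. For continuous $T$, Theorem 3.9 then identifies the limit as $P_F\bar u$.

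## 4. EXAMPLE

**Example 4.1.** Let $\mathbb H=\ell^2$, $F=\{0\}$ and $b=0.9999$, and let $T$ be the mapping of Corollary 3.7. Use the parameters of [10, Example 4.1]:
$$\alpha_n=\frac1{n+10},\qquad\lambda_n=\frac1{n+2}+\frac15,$$
with inertial displacements of norm at most $1/(n^2+10)$ and perturbations of norm $1/(n^2+2)$. Start at the solution, $u_0=u_1=0$.

For every unit anchor, the iterates leave the solution and satisfy
$$\|u_n-\bar u\|\to0.01,\qquad\|u_n\|\to\sqrt{0.9999},\qquad\|u_n-Tu_n\|\to0.$$
A stopping test with a fixed residual tolerance does not detect the failure. By Theorem 3.8, even perturbations $\eta_n$ of norm at most $0.95\,\alpha_n$, chosen in any way, cannot bring a subsequence to $0$.

**Remark 4.2.** The same $T$ also defeats the viscosity iteration
$$u_{n+1}=\alpha_n\Gamma(u_n)+(1-\alpha_n)T_\lambda u_n,\qquad 0<\lambda\le1,$$
for every $k$-contraction $\Gamma$ with $k\le0.95$ whose fixed point $\bar u$ is nonzero. The iterates are bounded, because $\|u_{n+1}\|\le(1-(1-k)\alpha_n)\|u_n\|+\alpha_n\|\Gamma(0)\|$. Theorem 3.8 with $g_n=\alpha_n(\Gamma(u_n)-\bar u)$ gives
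$$\limsup\|u_n-\bar u\|\le0.041\,\|\bar u\|/(1-k)<\|\bar u\|.$$

## 5. APPLICATIONS TO IMAGE RESTORATION PROBLEMS

Let $\mathbb H=L^2(\mathbb T^2)$, and let $\Delta$ be a periodic average, disk, Gaussian or motion blur of infinite rank. The operator $\Delta^*\Delta$ is bounded and diagonal in the real trigonometric basis. Let $e_j$ be the basis vectors with positive eigenvalues $\varsigma_j$. For noiseless data $\nu=\Delta u^\circ$, the solution set
$$F=\{u:\Delta u=\nu\}=u^\circ+\ker\Delta$$
satisfies (A1).

**Corollary 5.1.** *In this setting, let $t>0$ and $\varepsilon\in(0,1)$. There is a $(1+\varepsilon)$-Lipschitz quasi-nonexpansive mapping whose fixed points are exactly the solutions of $\Delta u=\nu$, and for which every admissible run converges weakly to*
$$\operatorname*{argmin}_{u\in\mathbb H}\Big\{\frac t2\|\Delta u-\nu\|^2+\frac12\|u-\bar u\|^2\Big\}.$$

*Proof.* Take $b_j=(1+t\varsigma_j)^{-1}$ for $j\ge1$, and any $b_0\in(0,1)$. Since $\bar u-P_F\bar u\perp\ker\Delta$, the limit in Theorem 3.6 satisfies $(I+t\Delta^*\Delta)q=\bar u+t\Delta^*\nu$. This is the optimality condition. ∎

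So the method can return a Tikhonov reconstruction with a fixed regularization parameter, although the anchor weights tend to zero.

**Remark 5.2.** Suppose that $\Delta$ is injective and that the anchor is the blurred image $\nu\ne u^\circ$. For the mapping of Corollary 3.7, every admissible run has
$$\mathrm{ISNR}(n)=10\log_{10}\frac{\|u^\circ-\nu\|^2}{\|u^\circ-u_n\|^2}\longrightarrow-10\log_{10}b.$$
This can be any positive number, whereas strong convergence would give $+\infty$. These mappings are not forward–backward operators, so they do not contradict the finite-dimensional experiments of [10].

## 6. CONCLUSIONS

Demiclosedness must be added to Theorem 3.3 of [10], or replaced by some other hypothesis. Lipschitz continuity with constant arbitrarily close to $1$ is not enough. For every closed convex set of infinite codimension, one such mapping defeats every admissible run whose anchor lies outside that set, and the iterates can be kept asymptotically as close to the anchor as desired, relative to its distance from the set. For continuous mappings with a unique fixed point in infinite dimensions, Corollary 3.10 lists all possible weak limits.

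These results concern anchored iterations whose inertial displacements are controlled by $\alpha_n$. They do not cover unsafeguarded inertia. The shrinking projection method of [1] still converges on all our examples.
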